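\documentclass{article}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm,algpseudocode}
\usepackage[margin=3cm]{geometry}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{remark}{Remark}
\newtheorem{definition}{Definition}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}

\title{Limits of the PDMP No-U-Turn criterion: quadratic worst-case cost, the price of a tolerance, and exponentially long paths}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The No-U-Turn criterion of Chevallier, Power and Sutton lets a Piecewise-Deterministic Markov Process (PDMP) sampler choose its own path length. It compares all pairs of events, so a path with $n$ events needs order $n^2$ comparisons. Its authors single this out as a key limitation.

We determine how far the cost can be reduced, and what the criterion guarantees in return. (a) Exact evaluation is quadratic in the worst case, even on trajectories that the Bouncy Particle Sampler can produce for smooth log-concave targets. It needs $\Omega(n^2)$ inner products in dimension of order $n$. Under the Strong Exponential Time Hypothesis, it needs time $n^{2-o(1)}$ in dimension $2^{O(\log^* n)}$. (b) A variant that may stop early, by an angular tolerance $\delta$, preserves the target and uses $O(n\min\{n,\delta^{-2}\log 2\Delta\})$ inner products, where $\Delta$ is the spread of the event times. In high dimension this is optimal among error-free inner-product algorithms, up to the logarithm. (c) The supremum of length over displacement for paths in $\R^d$ that pass the original criterion lies between $2^{d-1}$ and $(d+1)4^d$. The lower bound answers a question of Dumitrescu and L\'angi on curves with increasing chords.
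\end{abstract}

\section{Introduction}

Samplers based on Piecewise-Deterministic Markov Processes (PDMPs), such as the Bouncy Particle Sampler (BPS) \cite{bps} and the Zig-Zag Process \cite{zz}, move in straight lines between random events. Their efficiency depends on how long a trajectory is followed before the velocity is refreshed. Chevallier, Power and Sutton \cite{cps} automate this choice with a continuous-time version of the No-U-Turn Sampler (NUTS) \cite{nuts}. Their trajectory grows in both time directions until some pair of its events shows a U-turn.

This rule has a cost that NUTS does not have. On an orbit of $n$ points, NUTS examines $O(n)$ pairs, while the rule of \cite{cps} examines all of them. The discussion in \cite{cps} calls this a key limitation and asks for more efficient stopping rules. Recent complexity results concern other resources, namely gradient evaluations and events for PDMPs \cite{luluo,chev}, and orbit lengths for Hamiltonian NUTS \cite{ober}.

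Our starting point is that the all-pairs rule is a strict form of a classical notion. A curve has \emph{increasing chords} if $|b-c|\le|a-e|$ whenever $a,b,c,e$ lie on it in this order \cite{lm}. For testing this property on a polygonal path, Alamdari et al.\ \cite{alam} prove an $\Omega(n\log n)$ lower bound in $\R^3$ for algebraic computation trees. Dumitrescu and L\'angi \cite{dl} give an algorithm with expected time $n^{2-1/(\lfloor d/2\rfloor+1)}\operatorname{polylog}n$ for fixed $d\ge4$. We know of no stronger lower bound.

How long such a curve can be, relative to the distance between its ends, is the subject of Problem G3 in \cite{cfg}. Rote \cite{rote} showed that the answer in the plane is $2\pi/3$. Dumitrescu and L\'angi prove a bound $d^{O(d)}$ in $\R^d$, report $3.087$ as the best known example in $\R^3$, and ask whether a bound polynomial in $d$ holds. The larger class of self-contracted curves is constrained in one time direction only \cite{mp}. For that class we recall informal announcements by S.~Bubeck, starting from unpublished work with Angel, Merchan Rodriguez and Nazarov, of exponential upper bounds with base $4$ and below, and of lower bounds with base up to $2$. We therefore claim no novelty for our upper bound on length. A lower bound for that class does not imply one for curves constrained in both directions.

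We prove three results.
\begin{enumerate}
\item The criterion cannot be evaluated in substantially subquadratic time in the worst case (Theorem \ref{thm:hard}). This is unconditional for algorithms built from inner products, in high dimension. For arbitrary algorithms it holds under the Strong Exponential Time Hypothesis (SETH), in very slowly growing dimension. Each hard path is a BPS trajectory for some smooth log-concave target and a suitable initial state.

\item Allowing the rule to stop slightly early removes the obstruction. We give a criterion that keeps the samplers of \cite{cps} exact, never accepts a U-turn, and accepts every path whose tested cosines exceed $\delta$. It needs about $\delta^{-2}$ inner products per event, up to a logarithm of the spread of the event times (Theorem \ref{thm:probe}). In high dimension, no error-free inner-product algorithm with these two acceptance guarantees improves on $n\min\{n,\delta^{-2}\}$ (Theorem \ref{thm:tol}).

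\item Without a tolerance, the criterion guarantees very little progress. A path can pass it while being almost $2^{d-1}$ times longer than its displacement (Theorem \ref{thm:length}). This answers the question of \cite{dl} in the negative, and raises the record in $\R^3$ to $4$.
\end{enumerate}
All the lower bounds are worst-case statements. They do not describe the average trajectory at equilibrium.

Section \ref{sec:concepts} recalls the criterion and fixes the models of computation. Sections \ref{sec:hard}, \ref{sec:tol} and \ref{sec:length} prove the three results in turn, and Section \ref{sec:disc} discusses what remains open.

\section{Concepts}
\label{sec:concepts}

\subsection{The Bouncy Particle Sampler}

For a target $\pi\propto e^{-U}$ on $\R^d$, the BPS moves its position $X_t$ with a unit velocity $V_t$. Events occur at rate $(V_t\cdot\nabla U(X_t))_+$. At an event, the velocity is reflected in the hyperplane orthogonal to $\nabla U(X_t)$. We write $t_i$ for the event times and $x_i=X_{t_i}$. A trajectory is thus a polygonal path traversed at unit speed.

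\subsection{Stopping criteria, and the No-U-Turn criterion}

A stopping criterion declares each time interval valid or not. The samplers of \cite{cps} refresh the velocity, draw $\alpha$ uniformly from $(0,1)$, and enlarge the window $[-\alpha u,(1-\alpha)u]$ for as long as it is valid. They then select the next state from this window.

Theorems 2 and 3 of \cite{cps} show that $\pi$ is preserved, for the exact and the Metropolis-adjusted BPS respectively, under two conditions on the criterion (Assumptions 5 and 6 there). Validity must pass to subintervals, and it must depend only on the events.

\begin{definition}[Tests and margin]
A \emph{test} of an interval $I$ is a triple $(i,j,v)$, where $t_i<t_j$ are events in $I$ and $v$ is a velocity taken within $I$ just before or just after one of these two events. Its \emph{cosine} is $v\cdot(x_j-x_i)/|x_j-x_i|$, or $0$ if $x_i=x_j$. The \emph{margin} of $I$ is the smallest cosine of a test, or $1$ if there is no test. The interval is \emph{U-turn-free} if its margin is positive.
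\end{definition}

Being U-turn-free is the criterion of \cite[Definition 1]{cps}. When we apply these terms to a finite polygonal path, all its vertices count as events.

\begin{lemma}
\label{lem:chords}
If an interval has margin $m>0$, then the path between its first and last events has increasing chords, and $|x_j-x_i|\ge m(t_j-t_i)$ for all its events $t_i<t_j$.
\end{lemma}

\begin{proof}
Let $t\in(t_k,t_{k+1})$ and $s<t$. If $s<t_k$, then $X_s$ is a convex combination of vertices $x_i$ with $i\le k$. Hence $V_t\cdot(X_t-X_s)\ge t-t_k>0$, and positivity is obvious if $s\ge t_k$. So $|X_t-X_s|$ increases with $t$. By symmetry it decreases with $s$.

For $i<k$, the derivative of $|X_t-x_i|$ is the cosine of the angle between $V_t$ and $X_t-x_i$. It is at least $m$ at time $t_k$ and does not decrease along the segment. For $i=k$ it equals $1$. Integration gives the second claim.
\end{proof}

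\subsection{Models of computation}

In the \emph{inner-product model}, an algorithm is given the event times. In one query it chooses two linear combinations of the vertices and learns their inner product. Queries may be adaptive, and all other computation is free. Velocities are linear combinations of vertices, so checking every test takes $O(n^2)$ queries.

This model excludes algorithms that work coordinate by coordinate, such as fast matrix multiplication. To cover those, we also consider ordinary running time on inputs with rational coordinates. SETH states that for every $\varepsilon>0$ there is a $q$ such that $q$-SAT on $N$ variables cannot be solved in time $O(2^{(1-\varepsilon)N})$. We use it through the following theorem of Chen \cite{chen}, which builds on work of Williams \cite{will}. Here $\log^*$ is the iterated logarithm.

\begin{quote}
Assume SETH. There is a constant $c$ such that, for every $\varepsilon>0$, no algorithm computes $\max_{i,j}a_i\cdot b_j$ in time $O(k^{2-\varepsilon})$ for integer vectors $a_1,\dots,a_k,b_1,\dots,b_k$ of dimension $c^{\log^*k}$ with $O(\log k)$-bit entries.
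\end{quote}

\section{Exact evaluation of the criterion}
\label{sec:hard}

A lower bound for arbitrary polygonal paths would leave open whether the structure of the sampler helps. Section \ref{subsec:real} therefore identifies paths that the BPS follows on log-concave targets. Section \ref{subsec:encode} stores a matrix of inner products in such a path, and Section \ref{subsec:lower} derives the lower bounds.

\subsection{Polygonal paths as trajectories}
\label{subsec:real}

\begin{definition}[Convex position]
A polygonal path is in \emph{convex position} if, at each interior vertex $p$ with incoming velocity $v^-$ and outgoing velocity $v^+$,
\begin{equation}
\label{eq:convex}
(v^+-v^-)\cdot(q-p)>0\qquad\text{for every other vertex } q.
\end{equation}
\end{definition}

\begin{proposition}[Realisation]
\label{prop:real}
Let $\Gamma$ be a polygonal path in convex position. There are smooth convex potentials $U_\eta$, with $e^{-U_\eta}$ integrable, such that $\Gamma$ is a possible BPS trajectory for all small $\eta>0$.

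Moreover, start the BPS at the first vertex with the first velocity, and run it for the duration of $\Gamma$. As $\eta\to0$, its sequence of velocities equals that of $\Gamma$ with probability tending to one, and its event positions converge in probability to the interior vertices.

The same holds, without convexity of $U_\eta$, for any path that has no self-intersection and turns at every interior vertex.
\end{proposition}

\begin{proof}
Let $\varphi$ be smooth and convex, and vanish exactly on $(-\infty,0]$. At an interior vertex $x_j$, put $\nu_j=(v^--v^+)/|v^--v^+|$. Reflection in $\nu_j^\perp$ maps $v^-$ to $v^+$, and $\nu_j\cdot v^->0>\nu_j\cdot v^+$. Choose $R$ so that $\Gamma$ lies in the open ball of radius $R$, and set
\[
U_\eta(x)=\varphi(|x|^2-R^2)+\sum_j\chi_j(x)\,\varphi\bigl(1+\eta^{-1}\nu_j\cdot(x-x_j)\bigr).
\]
In convex position take $\chi_j\equiv1$, so that $U_\eta$ is convex. Otherwise let $\chi_j\ge0$ be smooth, equal to $1$ near $x_j$, and supported in a ball that meets only the two segments at $x_j$.

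In both cases $\nu_j\cdot(x-x_j)<0$ at all points $x\ne x_j$ of $\Gamma$ in the support of $\chi_j$. Hence, near $\Gamma$ and for small $\eta$, the $j$-th term is non-zero only close to $x_j$, and there it is the only non-zero term.

A particle approaching $x_j$ bounces when this term has risen by a standard exponential variable. The gradient is then exactly parallel to $\nu_j$. The particle leaves downhill with velocity $v^+$ and has no event until it nears $x_{j+1}$. By induction, each event lies within $O(\eta)$ of its vertex, in probability. The path $\Gamma$ itself is obtained when all the exponential variables equal $\varphi(1)$.
\end{proof}

\subsection{Encoding inner products}
\label{subsec:encode}

We use two planar arcs in orthogonal planes. Every step of the second arc starts at a right angle to the radius, and so is orthogonal to every chord that reaches its starting point from the first arc. A whole block of tests is then exactly zero, and a small perturbation decides their signs. Alamdari et al.\ \cite{alam} also play one half of a path against the other, in a reduction from set intersection.

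Write $\R^4=P\oplus Q$, with $P=\R^2$ and $Q=\mathbb{C}$. For an integer $k$, put $\tau=1/(10k)$ and $s_i=2-i/k$. The \emph{base path} visits, in this order,
\[
p_i=(-s_i,\;s_i^2/10)\in P\quad(0\le i\le k),\qquad
z=\tfrac12-\tfrac{\mathrm i}{4}\in Q,\qquad
y_j=(1+\mathrm i\tau)^{j-1}\in Q\quad(1\le j\le k+1).
\]

\begin{lemma}
\label{lem:base}
The base path satisfies $(y_j-p_i)\cdot(y_{j+1}-y_j)=0$ for all $0\le i\le k$ and $1\le j\le k$. In every other test, the inner product of the chord with the step is at least $ck^{-2}$. The left side of \eqref{eq:convex} is always at least $ck^{-3}$. Here $c>0$ is an absolute constant.
\end{lemma}

\begin{proof}
See Appendix \ref{app:base}.
\end{proof}

\begin{proposition}[Encoding]
\label{prop:encode}
Let $k$ be large enough and $M\ge1$. Let $a_1,\dots,a_k,b_1,\dots,b_k\in\R^m$ have norm at most $M$, and put $a_0=a_1$, $\rho=1/(Mk^5)$ and $\rho'=\rho/(2kM^2)$. Consider the path in $\R^{4+m}$ with the $2k+3$ vertices
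\[
(p_i,\rho a_i),\qquad (z,0),\qquad \Bigl(y_j,\;\rho'\sum_{l<j}b_l\Bigr).
\]
\begin{enumerate}
\item The path is in convex position.
\item If $a_i\cdot b_j\le-1$ for all $i,j$, it is U-turn-free.
\item If $a_i\cdot b_j\ge1$ for some $i,j$, a test between two interior vertices has negative cosine.
\end{enumerate}
These statements remain true after rounding the coordinates to $O(\log(kmM))$ bits.
\end{proposition}

\begin{proof}
The added coordinates have norm at most $k^{-5}$, and all steps have length at least $1/(10k)$. The velocities therefore move by $O(k^{-4})$, and the strict inequalities of Lemma \ref{lem:base} survive. The inner products that were zero become
\[
-\rho\rho'\,a_i\cdot b_j+\rho'^2\sum_{l<j}b_l\cdot b_j .
\]
The second term has modulus at most $\rho'^2kM^2=\rho\rho'/2$, which gives claims 2 and 3. All the inequalities used hold with slack at least $(kM)^{-O(1)}$, so they survive rounding.
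\end{proof}

The two end vertices play no part in the verdict. By Proposition \ref{prop:real}, the random BPS trajectory thus has the same verdict as the encoded path with probability tending to one.

\subsection{Lower bounds}
\label{subsec:lower}

\begin{theorem}[Quadratic cost]
\label{thm:hard}
Consider the problem of deciding whether a path in convex position, with $n$ vertices in $\R^d$, is U-turn-free.
\begin{enumerate}
\item Assume SETH. For no $\varepsilon>0$ can the problem be solved in time $2^{O(d)}b^{O(1)}n^{2-\varepsilon}$ for $b$-bit coordinates. Time $n^{2-o(1)}$ is needed already for $d=2^{O(\log^*n)}$ and $b=O(\log n)$.
\item Let $n=2k+3$ and $d=2k+4$, with $k$ large. In the inner-product model, an algorithm that never errs needs at least $k^2$ queries in the worst case.
\item In the same setting, a randomised algorithm with error probability at most $1/3$ needs $\Omega(k^2/\log k)$ queries in the worst case.
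\end{enumerate}
\end{theorem}

\begin{proof}
For the first claim, take an instance of Chen's problem and an integer threshold $\theta$. Put $a_i'=(2a_i,1)$ and $b_j'=(b_j,1-2\theta)$. Then $a_i'\cdot b_j'=2(a_i\cdot b_j-\theta)+1$, which is at most $-1$ if $a_i\cdot b_j<\theta$ and at least $1$ otherwise.

The rounded path of Proposition \ref{prop:encode} can be computed in time $k^{1+o(1)}$. It is U-turn-free exactly when the maximum inner product is below $\theta$. A binary search finds the maximum with $O(\log k)$ such paths. Since $2^{O(d)}b^{O(1)}=k^{o(1)}$, the claim follows from Chen's theorem.

For the other two claims, let $C$ be a $k\times k$ matrix with entries in $[-3,3]$, so that $\|C\|\le3k$. Define vectors in $\R^{2k}$ by
\[
a_i=(e_i,0),\qquad b_j=\bigl(Ce_j,\;(9k^2I-C^{\top}C)^{1/2}e_j\bigr).
\]
Then $a_i\cdot b_j=C_{ij}$, while the inner products among the $a_i$, and those among the $b_j$, do not depend on $C$. Apply Proposition \ref{prop:encode} with $M=3k$. The event times do not depend on $C$, and the answer to each query is a known affine function of $C$.

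Suppose that an algorithm makes fewer than $k^2$ queries on the matrix $C$ whose entries all equal $-1$. Some non-zero matrix $D$ is annihilated by the linear parts of all these queries. Rescale it so that an entry of largest modulus equals $2$. The run is identical on $C$ and on $C+D$, but only the first path is U-turn-free. This proves the second claim.

For the third claim we use the standard argument for adaptive linear measurements \cite{acd}. Under $\mathbb{P}_0$, let the entries of $C$ be independent $\mathcal N(-2,\sigma^2)$, with $\sigma^2=1/(8\log k)$. Under $\mathbb{P}_{ij}$, add $4$ to entry $(i,j)$. With probability at least $1-2k^{-2}$, every entry is within $1$ of its mean. On this event the path is well defined, and it is U-turn-free under $\mathbb{P}_0$ but not under $\mathbb{P}_{ij}$. Off this event, answer the queries by the same affine formulas.

Fix the random seed of an algorithm that makes $T$ queries. By Gram--Schmidt, we may assume that their linear parts $q_1,\dots,q_T$ are orthonormal in $\R^{k\times k}$. Given the earlier answers, answer $t$ is Gaussian with variance $\sigma^2$, and its mean shifts by $4q_t(i,j)$ under $\mathbb{P}_{ij}$. The Kullback--Leibler divergences between the laws of the answers therefore satisfy
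\[
\frac1{k^2}\sum_{i,j}\mathrm{KL}(\mathbb{P}_0\,\|\,\mathbb{P}_{ij})
=\frac{8}{\sigma^2k^2}\,\E_0\sum_{t\le T}\sum_{i,j}q_t(i,j)^2=\frac{64\,T\log k}{k^2}.
\]
Correctness requires an average total variation distance of at least $1/3-o(1)$. Pinsker's inequality and Jensen's inequality give $T=\Omega(k^2/\log k)$.
\end{proof}

\section{Stopping with a tolerance}
\label{sec:tol}

The hard paths above have tiny cosines. We now let the criterion stop when a cosine falls to $\delta$, and determine the cost as a function of $\delta$.

\subsection{Algorithm}

At unit speed, $v\cdot(x_j-X_s)$ is $1$-Lipschitz in $s$. One test with a large value therefore certifies its neighbours, which can be skipped. This is the principle of sphere tracing \cite{hart}. The skipping must not depend on where the window started, or the sampler would lose its invariance. We therefore anchor it at the events.

\begin{algorithm}[H]
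\caption{Probes issued by event $j$, for a velocity $v\in\{V_{t_j-},V_{t_j+}\}$ and a side $\sigma=\pm1$}
\label{alg:probe}
\begin{algorithmic}[1]
\State $i\gets j+\sigma$
\Loop
\State $g\gets\sigma\,v\cdot(x_i-x_j)$
\State \textbf{if} $g\le\delta|x_i-x_j|$, mark the test given by $i$, $j$ and $v$ as failed, and stop
\State $i\gets$ the nearest event $i'$ on side $\sigma$ with $|t_{i'}-t_j|>|t_i-t_j|+g/2$
\EndLoop
\end{algorithmic}
\end{algorithm}

\begin{definition}[Probing criterion]
An interval is \emph{$\delta$-valid} if none of its tests is marked as failed by Algorithm \ref{alg:probe}.
\end{definition}

A probe is evaluated only once both of its events have entered the window. Each sequence of probes is paused and resumed as the window grows.

\begin{theorem}[Probing criterion]
\label{thm:probe}
Let $0<\delta<1$, and consider piecewise linear trajectories with unit speed.
\begin{enumerate}
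\item The criterion passes to subintervals and depends only on the events. The samplers of \cite{cps} therefore remain exact when they use it.
\item Every interval with margin above $\delta$ is $\delta$-valid. Every $\delta$-valid interval has margin above $\delta/3$.
\item Building a window with $n\ge2$ events takes $O(n\min\{n,\delta^{-2}\log2\Delta\})$ inner products. Here $\Delta$ is the time between its first and last events, divided by the shortest time between consecutive events.
\end{enumerate}
\end{theorem}

\begin{proof}
Whether a test is marked depends only on its velocity and on the events between its two ends. A test of a subinterval is also a test of the interval. This gives the first claim.

A failed test has cosine at most $\delta$, so an interval with margin above $\delta$ is $\delta$-valid. Conversely, consider a test $(i',j,v)$ of a $\delta$-valid interval, with $v$ a velocity at event $j$ and $i'$ on either side of $j$. Let $i$ be the last probe of the corresponding sequence that is not beyond $i'$. This probe passed, with some value $g>\delta|x_i-x_j|$, and $|x_{i'}-x_i|\le g/2$. Hence
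\[
\sigma\,v\cdot(x_{i'}-x_j)\ge g/2,\qquad |x_{i'}-x_j|\le|x_i-x_j|+g/2\le\tfrac32|x_i-x_j|,
\]
and the cosine exceeds $\delta/3$. This proves the second claim.

In a $\delta$-valid interval, Lemma \ref{lem:chords} now gives $|x_i-x_j|\ge(\delta/3)|t_i-t_j|$. Each successful probe thus multiplies the time lag by more than $1+\delta^2/6$. So each sequence has at most $1+7\delta^{-2}\log\Delta$ probes in the interval, and also at most $n$. There are at most $4n$ sequences, and a probe takes two inner products.

The event that finally stops the growth adds $O(n)$ probes: its own sequences, and at most one probe for each other sequence. This proves the third claim.
\end{proof}

\begin{remark}
The pending probes on each side can be kept in a priority queue, at a cost of $O(\log n)$ scalar operations per probe. With $\delta=0$, the proof of the second claim shows that Algorithm \ref{alg:probe} evaluates the original criterion exactly, while skipping the tests that it can certify.
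\end{remark}

\subsection{Optimality}

The exponent of $\delta$ cannot be improved. The hard example has the geometry of a random walk with slightly correlated steps and a weak drift.

\begin{theorem}[Price of the tolerance]
\label{thm:tol}
Let $0<\delta\le1/25$ and $n\ge2$. Consider an algorithm in the inner-product model that always accepts paths with margin above $\delta$ and always rejects paths that are not U-turn-free. It makes $\Omega(n\min\{n,\delta^{-2}\})$ queries on some path in $\R^n$ with $n$ steps of equal length.
\end{theorem}

\begin{proof}
Put $\theta=5\delta$ and $x_0=0$. Let the steps $w_l=x_l-x_{l-1}$ have the Gram matrix
\[
G_{ll'}=\mathbf 1_{\{l=l'\}}+\tfrac1{20}\mathbf 1_{\{|l-l'|=1\}}+\theta^2 .
\]
Its smallest eigenvalue is at least $9/10$. A chord spanning $r$ steps has squared length at most $1.1r+r^2\theta^2$. Its inner product with any step that touches one of its ends is at least $1/20+r\theta^2$, and
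\[
\bigl(\tfrac1{20}+r\theta^2\bigr)^2\ge\tfrac{\theta^2}{11}\bigl(1.1r+r^2\theta^2\bigr).
\]
Since $|w_l|^2\le2$, the margin is at least $\theta/\sqrt{22}>\delta$, and the algorithm accepts.

Let $\mathcal K$ be the set of pairs $0\le i<j\le n-1$ with $j-i\le1/(20\theta^2)$. It has $\Omega(n\min\{n,\delta^{-2}\})$ elements. For $(i,j)\in\mathcal K$ we have $(x_j-x_i)\cdot w_{j+1}\le1/10$.

Given $D\in\R^{\mathcal K}$, extended by zero, define a symmetric matrix $E$ with zero diagonal by
\[
E_{l,j+1}=D_{l-1,j}-D_{l,j}\qquad(1\le l\le j\le n-1).
\]
Its operator norm is at most $2\sqrt2\,|D|$, where $|D|$ is the Euclidean norm. Replacing $G$ by $G+E$ leaves the event times unchanged and adds $D_{ij}$ to $(x_j-x_i)\cdot w_{j+1}$. It changes the answer to each query by a linear function of $D$.

Suppose that the algorithm makes at most $|\mathcal K|/2$ queries. Let $\Pi$ be the orthogonal projection onto the common kernel of these linear functions. Its trace is at least $|\mathcal K|/2$, so $\Pi_{pp}\ge1/2$ for some $p\in\mathcal K$. Take $D=-\tfrac14\Pi e_p$. Then $D_p\le-1/8$ and $\|E\|\le\sqrt2/2<9/10$.

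Thus $G+E$ is positive definite, and is the Gram matrix of the steps of a path in $\R^n$. This path has a negative test, yet it gives the same answers. The algorithm accepts it, which is a contradiction.
\end{proof}

For this example $\Delta=n$, so Theorems \ref{thm:probe} and \ref{thm:tol} differ by at most a factor $O(\log n)$.

\section{The length of a path without U-turns}
\label{sec:length}

By Lemma \ref{lem:chords} and Theorem \ref{thm:probe}, a $\delta$-valid path is at most $3/\delta$ times longer than its displacement between its first and last events, in any dimension. We now ask what the original criterion guarantees. Let $\Lambda_d$ be the supremum of the length divided by $|x_n-x_0|$, over U-turn-free polygonal paths in $\R^d$.

\begin{theorem}[Length of U-turn-free paths]
\label{thm:length}
For every $d\ge1$,
\[
2^{d-1}\le\Lambda_d\le(d+1)4^d .
\]
In particular, the length of a curve with increasing chords is not bounded by a polynomial in $d$ times the distance between its ends.
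\end{theorem}

Section \ref{subsec:split} introduces an operation that lengthens a path. Section \ref{subsec:walk} iterates it so as to gain a factor $2$ from each new dimension. Section \ref{subsec:upper} gives the upper bound.

\subsection{Splitting a segment}
\label{subsec:split}

For a closed segment $S$ of a path without self-intersections, define its \emph{view} $\mathcal V(S)$ as the set of unit vectors $(X_t-X_s)/|X_t-X_s|$, with $s<t$, such that $X_s$ or $X_t$ lies in $S$. The path is U-turn-free if the velocity of each segment has positive inner product with every vector of its view.

Let $S$ have velocity $w$. Let $w_\pm$ be unit vectors at angles $\pm h$ from $w$ in a common plane, with $0<h<\pi/2$. To \emph{split} $S$, keep a fraction $\varepsilon/2$ of it at each end, and replace the middle by $N$ equal teeth. A tooth is a step along $w_+$ followed by an equally long step along $w_-$. The length of the middle is multiplied by $1/\cos h$, and is shared equally between the two directions. The \emph{arc} of the split is the short circular arc from $w_-$ to $w_+$.

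\begin{lemma}[Splitting]
\label{lem:split}
Let $\varepsilon\in(0,1)$ and $\eta>0$. For $N$ large enough, the new path has no self-intersection, and:
\begin{enumerate}
\item the view of each segment that replaces $S$, including the two kept ends, lies within distance $\eta$ of the union of $\mathcal V(S)$ and the arc;
\item the view of every other segment lies within distance $\eta$ of its former view.
\end{enumerate}
\end{lemma}

\begin{proof}
Match each point of the teeth with its orthogonal projection on $S$, which is at distance $O(1/N)$. There are three kinds of chord.

A chord with no end on the teeth is unchanged. A chord with both ends on the replacement of $S$ is a non-zero, non-negative combination of $w_+$ and $w_-$, so its direction lies in the arc. Finally, suppose that one end is on the teeth and the other is an endpoint of $S$ or lies on another segment. The matching old chord has length bounded below independently of $N$, so the direction changes by $O(1/N)$.

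For large $N$ no chord vanishes. The first claim follows from the three cases, and the second from the first and third cases.
\end{proof}

\subsection{Lower bound}
\label{subsec:walk}

Fix integers $r,D\ge1$ and put $h=\pi/(2r+4)$. Start from the unit segment along $e_1$. The construction has one phase for each $k=2,\dots,d$.

At the start of phase $k$, every active segment has a velocity $u$ in the span of $e_1,\dots,e_{k-1}$. Its descendants in this phase have velocities
\[
u\cos\theta+e_k\sin\theta,\qquad\theta\in h\mathbb Z .
\]
A segment at angle $\theta$ is split into teeth at angles $\theta\pm h$. The teeth are active, and the two kept ends are never touched again. Each line of descent thus carries a sequence of angles $0=\theta_0,\theta_1,\dots$ with increments $\pm h$. The phase ends for that line as soon as $\max_l\theta_l-\min_l\theta_l=rh$, or after $D$ splits.

\paragraph{The path is U-turn-free.}
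To each segment attach the set $A$ consisting of $e_1$ and the arcs of all the splits from which it descends. For a kept end, this includes the split that created it. We claim that the velocity of the segment has positive inner product with every vector of $A$.

Consider a segment created in phase $k$, at angle $\theta$. The arcs of this phase lie at angles within $(r+1)h<\pi/2$ of $\theta$, so the claim holds for them. Every other $a\in A$ is orthogonal to $e_k$, and satisfies $a\cdot u>0$ by induction on the phase. Since $|\theta|\le rh$,
\[
a\cdot(u\cos\theta+e_k\sin\theta)=(a\cdot u)\cos\theta>0 .
\]
This proves the claim.

The sets $A$ are compact, and only finitely many pairs of a velocity and a set $A$ can occur, whatever the numbers of teeth. All these inner products are therefore at least some $c_0>0$ that depends only on $r$, $D$ and $d$.

Perform the splits one at a time, generation by generation. There are finitely many of them. In the $l$-th split, apply Lemma \ref{lem:split} with $\eta=2^{-l-1}c_0$. The view of each final segment then lies within $c_0/2$ of its set $A$. Hence the path is U-turn-free.

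\paragraph{Its length.}
Let $\sigma_m$ be the first time at which the maximum minus the minimum of a simple symmetric random walk equals $m$. Each split multiplies length by $1/\cos h$ and shares it equally between the two children. Discarding the kept ends, the final length is thus at least
\begin{equation}
\label{eq:len}
(1-\varepsilon)^{(d-1)D}\Bigl(\E\,(\cos h)^{-\min(\sigma_r,D)}\Bigr)^{d-1},
\end{equation}
while the displacement is still $1$.

Let $m<r$. At time $\sigma_m$ the walk is at distance $m/2$ from the centre of its range. The time $\sigma_{m+1}$ is the first later time at which it is at distance $(m+2)/2$ from that centre. Let $Y_l$ be its position relative to that centre, $l$ steps after $\sigma_m$. Then $\cos(hY_l)/(\cos h)^l$ is a martingale.

Until the exit, $\cos(hY_l)\ge\cos((m+2)h/2)>0$. By Fatou's lemma, $(\cos h)^{-(\sigma_{m+1}-\sigma_m)}$ is therefore integrable, and it dominates the stopped martingale. Optional stopping gives
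\[
\E\,(\cos h)^{-(\sigma_{m+1}-\sigma_m)}=\frac{\cos(mh/2)}{\cos((m+2)h/2)} .
\]
The increments $\sigma_{m+1}-\sigma_m$ are independent, and the product telescopes:
\[
\E\,(\cos h)^{-\sigma_r}=\frac{\cos(h/2)}{\cos(rh/2)\cos((r+1)h/2)}\;\xrightarrow[r\to\infty]{}\;\frac1{\cos^2(\pi/4)}=2 .
\]
In \eqref{eq:len}, let $\varepsilon\to0$, then $D\to\infty$, then $r\to\infty$. This proves $\Lambda_d\ge2^{d-1}$. \qed

\begin{remark}
These paths have no self-intersection and turn at every interior vertex. By Proposition \ref{prop:real}, each is a BPS trajectory for some smooth target. We do not claim that this target is log-concave.
\end{remark}

\subsection{Upper bound}
\label{subsec:upper}

We include a short proof, by the mean-width method of Manselli and Pucci \cite{mp}. Let $B$ be the unit ball, and let $W(t)$ be the average of $\max_{s\le t}u\cdot(X_s-x_0)$ over $u\in B$. The function $W$ is Lipschitz and starts at $0$. By Lemma \ref{lem:chords}, it never exceeds $|x_n-x_0|$.

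Fix $t$ inside a segment. Let $C$ be the closed convex cone generated by the vectors $X_t-X_s$ with $s<t$. For $s<s'<t$ we have $|X_{s'}-X_s|\le|X_t-X_s|$, and hence $(X_t-X_s)\cdot(X_t-X_{s'})\ge0$. So $C$ is contained in its dual cone $C^*=\{u:u\cdot a\ge0\text{ for all }a\in C\}$.

Put $K=C^*\cap B$. By Moreau's decomposition, every vector of $B$ is a difference $a-b$ of orthogonal vectors $a\in C$ and $b\in C^*$. Thus $B\subset K-K$. The Rogers--Shephard inequality \cite{rs} states that $\operatorname{vol}(K-K)\le\binom{2d}{d}\operatorname{vol}K$, so $\operatorname{vol}K\ge4^{-d}\operatorname{vol}B$.

Since $V_t\in C$, the body $K$ lies in $\{u:u\cdot V_t\ge0\}$ and contains both $0$ and $V_t$. The centroid of a convex body is at distance at least $1/(d+1)$ of the width from each supporting hyperplane. Hence $u\cdot V_t$ has average at least $1/(d+1)$ over $K$.

For $u\in K$, the maximum defining $W(t)$ is attained at $s=t$. Therefore, for almost every $t$,
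\[
W'(t)\ge\frac1{\operatorname{vol}B}\int_Ku\cdot V_t\,\mathrm du\ge\frac{4^{-d}}{d+1}.
\]
Integrating along the path gives $\Lambda_d\le(d+1)4^d$, which completes the proof of Theorem \ref{thm:length}. \qed

\section{Discussion}
\label{sec:disc}

The quadratic cost reported in \cite{cps} belongs to the criterion itself. In the worst case it cannot be removed by a better inner-product algorithm or, under SETH, by any algorithm whose cost grows at most exponentially with the dimension. Log-concavity of the target does not help. A fixed angular tolerance reduces the cost to $O(n\log2\Delta)$ inner products and keeps the sampler exact. It also replaces an exponentially weak guarantee of progress by one that does not depend on the dimension.

Several questions remain. Our hard trajectories use steep potentials and chosen initial states, and the expected cost of exact evaluation at equilibrium may be much smaller. Theorem \ref{thm:probe} compares windows, and does not compare the mixing times of the resulting chains. Theorem \ref{thm:tol} concerns error-free algorithms and general paths, and leaves a logarithmic gap. Finally, we have not determined the exact exponential growth rate of $\Lambda_d$.

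\appendix
\section{Proof of Lemma \ref{lem:base}}
\label{app:base}

Write $w=z-p_k$ and $w'=y_1-z$ for the two connecting steps. In the coordinates of $P\oplus Q$,
\[
w=\bigl(1,-\tfrac1{10};\tfrac12,-\tfrac14\bigr),\qquad w'=\bigl(0,0;\tfrac12,\tfrac14\bigr),\qquad|w|=1.15,\qquad 0.55<|z|=|w'|<0.56 .
\]
We use three facts.
\begin{itemize}
\item[(F1)] The steps $p_{i+1}-p_i$ and the vectors $-p_i$ have slopes in $[-0.4,-0.1]$ and point to the right. Their directions therefore lie within $22^\circ$ of each other. Also $p_i\cdot p_k\ge|p_k|^2=1.01$.
\item[(F2)] The steps $y_{j+1}-y_j=\mathrm i\tau y_j$ have arguments in $[90^\circ,96^\circ]$, and $w'$ has argument in $[26^\circ,27^\circ]$. These directions lie within $70^\circ$ of each other.
\item[(F3)] We have $|y_j-y_1|\le0.11$ and $z\cdot w'=3/16$. Hence $0.12\le z\cdot(y_j-z)\le0.25$.
\end{itemize}
All steps have length at least $1/(10k)$.

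\paragraph{Tests.}
There are three types of chord.

A chord $p_l-p_i$ is a sum of steps in $P$. It is tested against steps in $P$, and against $w$, whose $P$-component is $-p_k$. By (F1), these inner products are at least $ck^{-2}$.

A chord between two of $z,y_1,\dots,y_{k+1}$ is a sum of vectors listed in (F2). Against those vectors its inner product is at least $ck^{-2}$. It is tested against $w$ only if it equals $y_j-z$, and then (F3) applies.

It remains to consider a chord $q-p_i$ with $q\in\{z,y_1,\dots,y_{k+1}\}$.
\begin{itemize}
\item Against a step in $P$, (F1) gives at least $c/k$.
\item Against $w$, it gives $p_i\cdot p_k+q\cdot z\ge1.01+|z|^2=|w|^2$, by (F1) and (F3).
\item Against $w'$, which requires $q\in\{z,y_1\}$, it gives $3/16$ or $1/2$.
\item Against the step entering $q=y_j$ with $j\ge2$, it gives $y_j\cdot\mathrm i\tau y_{j-1}=\tau^2|y_{j-1}|^2\ge\tau^2$.
\item Against the step leaving $q=y_j$, it gives $y_j\cdot\mathrm i\tau y_j=0$.
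\end{itemize}

\paragraph{Convex position.}
Let $p$ be a vertex of a planar convex polygon, with exterior angle $\omega$. The vector $v^+-v^-$ has length $2\sin(\omega/2)$ and bisects the interior angle. So every point $q$ of the polygon satisfies
\[
(v^+-v^-)\cdot(q-p)\ge(1-\cos\omega)\,|q-p| .
\]

The polygon $p_0,\dots,p_k,0$ is convex, since it is inscribed in a parabola. The polygon $0,z,y_1,\dots,y_{k+1}$ is also convex, since its edge directions turn left through one full revolution. In both polygons, the exterior angles and the distances between vertices are at least $c/k$.

At $p_1,\dots,p_{k-1}$, both velocities lie in $P$, and every other vertex of the path projects to another vertex of the first polygon. At $y_1,\dots,y_k$, the same holds with $Q$ and the second polygon. This gives the bound $ck^{-3}$ at all these vertices.

At $p_k$ we have $v^-\in P$ and $v^+=w/|w|$. For $i<k$, (F1) gives
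\[
v^-\cdot(p_k-p_i)\ge0.92\,|p_k-p_i|,\qquad v^+\cdot(p_k-p_i)\le\frac{|p_k|}{|w|}\,|p_k-p_i|\le0.88\,|p_k-p_i| .
\]
For a vertex $q\in Q$, we have $v^+\cdot(q-p_k)\ge|w|=1.15$ and $v^-\cdot(q-p_k)\le|p_k|<1.01$.

At $z$ we have $v^-=w/|w|$ and $v^+=w'/|w'|$. For the vertices in $P$,
\[
v^-\cdot(z-p_i)\ge1.15,\qquad v^+\cdot(z-p_i)\le|z|<0.56 .
\]
For the vertices $y_j$, (F2) and (F3) give
\[
v^+\cdot(y_j-z)\ge|w'|>0.55,\qquad v^-\cdot(y_j-z)\le0.25/1.15 .
\]
At both $p_k$ and $z$, the left side of \eqref{eq:convex} is thus at least $c/k$. \qed

\end{document}
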